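\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Published statement}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TS}{\mathit{TS}}
\newcommand{\FTS}{\mathit{FTS}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Bmod}{\mathcal{B}_{mod}}
\newcommand{\Skip}{\texttt{Skip}}
\newcommand{\Impl}{\Rightarrow}
\newcommand{\tr}[1]{\xrightarrow{#1}}

\title{PLTL Partitioned Model Checking under Fairness Assumptions:\\
a Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the verification of a PLTL property $P$ of a finite state system,
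under a fairness assumption $f$, by model checking parts of the system one at
a time. Chouali, Julliand, Masson and Bellegarde state that if $\neg P$ has a
B\"uchi automaton in their class $\Bmod$, then $f\Impl P$ holds on the system
as soon as it holds on its refinement based parts.

With the intended meaning of $\Bmod$, this statement is false. A system with
four states and a response property refute it.

We give a short, self-contained proof of a corrected theorem, for every
refinement and the whole class $\Bmod$. The correction lets an execution stop
wherever the part omits a transition, and exempts stopped executions from
fairness. As a corollary, the formula $f\Impl P$ can be kept unchanged if the
parts are built differently.

The published statement also fails on the protocol T=1. The corrected theorem
still yields the four properties of this protocol reported as verified by
parts in the original experiments.

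\medskip
\noindent\textbf{keywords.} PLTL model checking, verification by parts,
fairness assumptions, refinement.
\end{abstract}

\section{Motivations}

This paper concerns the soundness of partitioned model checking. A transition
system too large for the memory is cut into parts, each part is checked alone,
and one concludes about the whole system. Liveness properties often hold only
under a fairness assumption $f$, so the method has to deal with formulas
$f\Impl P$. The main result of Chouali, Julliand, Masson and
Bellegarde~\cite[Theorem~5.2]{CJMB} is the following. Its terms are defined in
Sections~\ref{sec:prelim}--\ref{sec:parts}.

\begin{claim}
Let $\langle\TS,\mathcal F\rangle$ refine an abstract fair transition system,
let $f$ be its fairness formula, and let $\B_{\neg P}\in\Bmod$. If every
refinement based part satisfies $f\Impl P$, then $\TS\models f\Impl P$.
\end{claim}

\subsection{Our Propositions}

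Our aim is a simple proof of this result. We do not prove it as printed,
because it is false (Theorem~\ref{th:counter}; Remark~\ref{rem:reading}
discusses the reading of $\Bmod$). A part may keep the fair transitions leaving
a state and omit the others. It then forces a move that a fair execution of the
whole system is free to avoid.

Call a state of a part \emph{open} if the part omits a transition leaving it.
We add a loop to each open state, and require $P$ on the executions that end
among open states as well as on those that satisfy $f$. With this correction
the conclusion $\TS\models f\Impl P$ follows, for all the systems, refinements
and properties of the published statement (Theorem~\ref{th:main}). The proof
follows one violating execution inside one part. Either it stays there and
still satisfies $f$, or it reaches an open state and we stop it.

We also obtain the published conclusion from the unchanged formula $f\Impl P$
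in three cases. The first is for every refinement, with modified parts. The
other two keep the published parts and assume that labels identify states: one
is when no part keeps some but not all of the transitions leaving a state, and
the other is when $P$ is an invariant of single steps
(Corollary~\ref{cor:same} and Property~\ref{prop:step}).

\subsection{Related Works}

Verification by parts is due to Masson, Mountassir and Julliand~\cite{MMJ}. The
idea of replacing the beginning of a violating execution and freezing its end
belongs to that line of work. Our Lemma~\ref{lem:cut} condenses the automaton
argument of~\cite[Theorem~4.4]{CJMB}, and we prove it in full.

To handle fairness, \cite[Lemma~5.1]{CJMB} uses the refinement to decompose a
whole computation into fragments, and completes each fragment to a computation
of a part. We need neither the decomposition nor the completion, and no clause
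of the refinement relation. They are replaced by the treatment of open states
and by the classical fact that fairness ignores finite prefixes (see
Sistla~\cite{Sistla}). Two side results use another classical fact, that finite
paths have fair continuations (feasibility, in the terms of Apt, Francez and
Katz~\cite{AFK}).

Julliand, Masson and Oudot~\cite{JMO} later introduced a larger class of
properties for refinement based partitions, which includes liveness under
fairness. We know that work only through its abstract and make no claim about
its theorems. We are not aware of an earlier counterexample to the statement
above.

\medskip
\textsl{Paper Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:ref} fix the notation.
Section~\ref{sec:parts} presents the class $\Bmod$ and the parts, and
Section~\ref{sec:fair} proves the corrected theorem.
Section~\ref{sec:examples} contains the counterexample and the protocol T=1.
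Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Transition Systems}

A \emph{transition system} $\TS=\langle S_0,S,Act,\to,L\rangle$ consists of a
finite set $S$ of states, initial states $S_0\subseteq S$, transitions
${\to}\subseteq S\times Act\times S$ with at least one leaving each state, and
a set $L(s)$ of atomic propositions for each state $s$. An \emph{execution} is
an infinite path from an initial state. Formulas and automata read only the
labels of states, so we write paths as words over $S$. PLTL has its usual
semantics, and $\TS\models P$ means that every execution satisfies $P$.

For $X\subseteq S$, the state proposition
$[X]=\bigvee_{s\in X}\bigwedge_{ap\in L(s)}ap$ holds on every state of $X$. We
say that \emph{labels identify states} if, for each $X$, it holds on no other
state. We assume this only where we say so.

\subsection{Fair Transition Systems}

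\begin{definition}[\textbf{Fair transition system}]
A fair transition system is a pair $\FTS=\langle\TS,\mathcal F\rangle$, where
$\mathcal F=\{F_1,\dots,F_m\}$ and each $F_i$ is a set of transitions, called
\emph{fair}, such that:
(a)~the transitions of $F_i$ carry the same action;
(b)~if $s\tr{a}s'\in F_i$, every nonempty path from $s$ to $s'$ uses a
transition of $F_i$;
(c)~if $s\tr{a}s'\in F_i$, no other $a$-transition leaves $s$.
An execution is a \emph{computation} if, whenever it visits sources of some
$F_i$ infinitely often, it takes transitions of that $F_i$ infinitely often.
\end{definition}

Let $e_i=[\text{sources of }F_i]$ and $g_i=[\text{targets of }F_i]$. The
\emph{fairness formula} of~\cite{CJMB} is
\begin{equation}
\label{eq:f}
f=\bigwedge_{i=1}^m\Box(\Box\Diamond e_i\Impl\Diamond g_i)
\ \equiv\ \bigwedge_{i=1}^m(\Box\Diamond e_i\Impl\Box\Diamond g_i).
\end{equation}
By the second form, two infinite words with a common suffix agree on $f$.

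\subsection{B\"uchi Automata}

A B\"uchi automaton has finitely many states, an initial state $q_0$, a set $A$
of accepting states, and transitions $q\tr{p}q'$ labelled by state
propositions. Such a transition \emph{reads} $s$ if $s\models p$. A run
$q_0\tr{p_0}q_1\tr{p_1}\cdots$ is \emph{accepting} if it visits $A$ infinitely
often. It then accepts each word $s_0s_1\cdots$ with $s_i\models p_i$ for all
$i$. We write $\B_{\neg P}$ for an automaton that accepts exactly the words
violating $P$.

\section{Refinement}
\label{sec:ref}

When $\FTS$ refines an abstract system, a gluing invariant defines a total
function $\mu$ from $S$ to the abstract states. Its nonempty fibres, called
\emph{classes}, partition $S$. Our positive results use only this partition.

For the counterexample we recall the rest of the
definition~\cite[Definitions~3.3 and~3.5]{CJMB}. Actions of the abstract system
are \emph{old}, and the others are \emph{new}. Call $s$ \emph{constrained} by
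an abstract fair transition $t$ if $s$ is entered by an old action and $\mu(s)$
is the source of $t$. The refinement holds if $\mu$ preserves initial states
and satisfies five clauses.
\begin{enumerate}
\item It maps each transition with an old action to an abstract transition with
that action.
\item No computation eventually uses only new actions.
\item Transitions with new actions do not change the value of $\mu$.
\item If $s$ is constrained by a transition of an abstract constraint $F$, every
computation visiting $s$ infinitely often takes infinitely often a transition
mapped into $F$.
\item If $s$ is constrained by $t$, there are a transition mapped to $t$ and a
computation which, if it visits $s$ infinitely often, takes that transition
infinitely often.
\end{enumerate}

\section{Partitioned Model Checking}
\label{sec:parts}

\subsection{The Class of Properties}

\begin{definition}[\textbf{Class $\Bmod$}]
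\label{def:bmod}
A B\"uchi automaton is in $\Bmod$ if successors of accepting states are
accepting, and
\begin{enumerate}
\item it has the loop $q_0\tr{\mathtt{True}}q_0$;
\item each accepting run has an index $k>0$ with $q_i=q_0$ for $i<k$ and
$q_i\in A$ for $i>k$;
\item for each transition $q\tr{p}q'$ with $q'\in A$, there is a transition
$q'\tr{p'}q''$ with $p\Impl p'$.
\end{enumerate}
\end{definition}

For example, the negation of a \emph{response property}
$\Box(p\Impl\Diamond r)$ has the following automaton in $\Bmod$:
\[
q_0\tr{\mathtt{True}}q_0,\qquad q_0\tr{p\wedge\neg r}q_1,\qquad
q_1\tr{\neg r}q_1,\qquad A=\{q_1\}.
\]

\begin{remark}
\label{rem:reading}
This is \cite[Definition~4.3]{CJMB}, together with the condition on accepting
states given in the sentence that introduces it. Clause~2 is printed there for
any run. Applied to the run $q_0^\omega$, it would force $q_0\in A$, so that $P$
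could only be \emph{false}. This is not the intended meaning, since~\cite{CJMB}
explicitly places the response properties in the class. Our counterexamples use
only response properties. The degenerate case $P=\mathit{false}$ falls under
Property~\ref{prop:step}.
\end{remark}

\begin{lemma}
\label{lem:cut}
Let $\B_{\neg P}\in\Bmod$ and let $s_0s_1\cdots$ violate $P$. There is an index
$j$ such that, for every finite word $u$ and every $c>j$, the words
\[
u\,s_js_{j+1}s_{j+2}\cdots\qquad\text{and}\qquad
u\,s_j\cdots s_{c-1}\,s_c^{\,\omega}
\]
both violate $P$.
\end{lemma}

\begin{proof}
Take an accepting run on $s_0s_1\cdots$, take $k$ from Clause~2, and put
$j=k-1$. Since $q_j=q_0$, we can read $u$ on the \texttt{True} loop and resume
the run at position $j$. This accepts the first word. For the second, follow the
same run until it has read $s_c$. That transition enters $A$, because $c+1>k$.
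By Clause~3, a transition that reads $s_c$ and enters $A$ can be followed by
another one that reads $s_c$, and this one again enters $A$. Repeating forever
accepts the second word.
\end{proof}

\subsection{The Parts}

\begin{definition}[\textbf{Part, open state, cover}]
A \emph{part} of $\TS$ is a transition system $M$ whose states are states of
$\TS$, with the same labels, and whose transitions are transitions of $\TS$ or
loops labelled \Skip. A state of $M$ is \emph{open} if some transition of $\TS$
leaving it is absent from $M$. A family of parts \emph{covers} $\TS$ if, for
each step $s_js_{j+1}$ of each execution of $\TS$, some part has a path
$u\,s_js_{j+1}$ from one of its initial states.
\end{definition}

\begin{definition}[\textbf{Refinement based part}]
\label{def:part}
Let $E$ be a class. Let $Y$ be the set of successors of states of $E$ that lie
outside $E$. Let $Z$ be the set of last states of the nonempty fragments of
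computations that start in $Y$ and use only fair transitions. The part $M_E$ has
\begin{itemize}
\item the states $E\cup Y\cup Z$;
\item as initial states, the states of $E$ that are initial in $\TS$ or have a
predecessor outside $E$;
\item the transitions leaving states of $E$, the transitions from $Y\cup Z$ to
$Z$, and a \Skip{} loop on each state thus left without an outgoing transition.
\end{itemize}
\end{definition}

This is \cite[Definition~4.5]{CJMB}, where $Z$ is written $FS(Y)$, with
deadlocks completed as in \cite[Remark~2.2]{CJMB}.

\begin{property}
\label{prop:cover}
The parts $M_E$ cover $\TS$.
\end{property}

\begin{proof}
Given an execution $s_0s_1\cdots$ and an index $j$, let $E$ be the class of
$s_j$. Take the least $i$ with $s_i,\dots,s_j\in E$. Then $s_i$ is initial in
$M_E$, and $s_i\cdots s_js_{j+1}$ is a path of $M_E$.
\end{proof}

\section{Partitioned Model Checking under Fairness Assumptions}
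\label{sec:fair}

\subsection{Correctness of the Corrected Method}

Let $O_M$ be the set of open states of a part $M$. Let $M^\circ$ be $M$ with a
\Skip{} loop on every open state, and let
\[
f_M=f\vee\Diamond\Box[O_M].
\]

\begin{theorem}
\label{th:main}
Let $\langle\TS,\mathcal F\rangle$ be a fair transition system with fairness
formula $f$, and let $\B_{\neg P}\in\Bmod$. Let $\mathbb M$ be a family of parts
covering $\TS$, for instance the refinement based parts of any refinement. If
$M^\circ\models f_M\Impl P$ for every $M\in\mathbb M$, then
$\TS\models f\Impl P$.
\end{theorem}

\begin{proof}
Suppose that an execution $\sigma=s_0s_1\cdots$ of $\TS$ satisfies
$f\wedge\neg P$. Take $j$ from Lemma~\ref{lem:cut}, and a part $M$ with a path
$u\,s_js_{j+1}$ from an initial state.

If $u\,s_js_{j+1}s_{j+2}\cdots$ is an execution of $M$, it satisfies $f$, since
it shares a suffix with $\sigma$. Otherwise, take the least $c>j$ such that
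$s_cs_{c+1}$ is not a step of $M$. Then $s_c$ is open, so
$u\,s_j\cdots s_{c-1}s_c^{\,\omega}$ is an execution of $M^\circ$ satisfying
$\Diamond\Box[O_M]$.

In both cases we have an execution of $M^\circ$ that satisfies $f_M$. By
Lemma~\ref{lem:cut} it violates $P$, a contradiction.
\end{proof}

The corrected theorem is now proved. The rest of this section relates it to the
published statement.

\subsection{Keeping the Formula $f\Impl P$}

One way to keep the formula is to cut only where no fair transition is enabled.
For a class $E$, let $\bar E$ be the least set containing $E$ and every
successor of a state of $\bar E$ that satisfies some $e_i$. Let $N_E$ be the
part with the initial states of $M_E$, all transitions leaving states of
$\bar E$, and \Skip{} loops on their targets outside $\bar E$. The proof of
Property~\ref{prop:cover} shows that these parts cover $\TS$. They may be much
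larger than the parts $M_E$.

For the parts $M_E$ themselves we need two observations.
\begin{enumerate}
\item[(R)] In any transition system, a finite path can be continued by taking
the transitions leaving each state in rotation. Every transition whose source
is visited infinitely often is then taken infinitely often.
\item[(K)] If a state $s$ of $M_E$ is reachable in $\TS$, then $M_E$ keeps each
fair transition $s\to s'$. This is clear for $s\in E$. For $s\in Y\cup Z$, the
transition ends a path of fair transitions from a reachable state of $Y$. By (R)
this path is a fragment of a computation, so $s'\in Z$.
\end{enumerate}
Call an open state \emph{half-open} if the part keeps at least one transition of
$\TS$ leaving it.

\begin{corollary}
\label{cor:same}
The published statement is true
\begin{enumerate}
\item[(i)] for every refinement, if the parts $M_E$ are replaced by the parts
$N_E$;
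\item[(ii)] for the parts $M_E$, if labels identify states and no $M_E$ has a
half-open state.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases each open state already has a \Skip{} loop, so $M^\circ=M$. It
suffices to see that the state $s_c$ in the proof of Theorem~\ref{th:main}
satisfies no $e_i$, for then a word ending in $s_c^{\,\omega}$ satisfies $f$
itself. In~(i), $s_c$ is a successor of a state of $\bar E$ and lies outside
$\bar E$, so this holds by the definition of $\bar E$. In~(ii), the part keeps
no transition of $\TS$ leaving $s_c$, so by (K) none of them is fair.
\end{proof}

\begin{property}
\label{prop:step}
If labels identify states, the published statement is true for $P=\Box\varphi$,
where $\varphi$ is a Boolean combination of formulas $p$ and $\bigcirc p$ with
$p$ a state proposition.
\end{property}

\begin{proof}
An execution violating $P$ has a step on which $\varphi$ is false. By
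Property~\ref{prop:cover}, some $M_E$ has a path from an initial state ending
with this step. Continue it in $M_E$ as in (R). The result violates $P$, and it
satisfies $f$ by (K).
\end{proof}

\section{Counterexample and Example of the Protocol T=1}
\label{sec:examples}

\subsection{Counterexample to the Published Statement}

\begin{theorem}
\label{th:counter}
There are a refined fair transition system with four states and a response
property $P$ such that every part $M_E$ satisfies $P$, hence $f\Impl P$, while
$\TS\not\models f\Impl P$.
\end{theorem}

\begin{proof}
Take the states $0,1,2,3$, with $L(i)=\{x=i\}$ and initial state $0$, and the
transitions
\[
0\tr{a}1,\qquad 1\tr{b}2,\qquad 1\tr{c}3,\qquad 2\tr{d}2,\qquad 3\tr{d}3.
\]
The only fairness constraint is $F_1=\{1\tr{b}2\}$. Conditions (a) and (c) are
immediate, and (b) holds because every path from $1$ to $2$ starts with this
transition. We have $f=\Box(\Box\Diamond(x=1)\Impl\Diamond(x=2))$.

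As abstract system take a copy with $x$ renamed $y$, glued by $x=y$. Clause~1 of
Section~\ref{sec:ref} is immediate. Clauses~2 and~3 hold because there is no new
action. The only constrained state is $1$, and no execution visits it twice. So
Clause~4 is vacuous, and Clause~5 is witnessed by $1\tr{b}2$ and the computation
$0\,1\,2^\omega$. Hence we have a refinement, whose classes are the singletons.

Let $P=\Box(x=0\Impl\Diamond(x=2))$. For $E=\{0\}$ we have $Y=\{1\}$ and
$Z=\{2\}$. The only execution of $M_{\{0\}}$ is $0\,1\,2^\omega$, which
satisfies $P$. No transition enters $0$, so the other parts do not contain $0$
and satisfy $P$ vacuously. But $0\,1\,3^\omega$ is a computation of the whole
system which satisfies $f$ and violates $P$.
\end{proof}

The example locates the gap in~\cite{CJMB}. Lemma~5.1 of that paper completes
the fragment $0\,1$ by a fair transition, to $0\,1\,2^\omega$. The argument of
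its Theorem~4.4, which is then invoked, preserves a violation only when the
fragment is completed by repeating its last state, to $0\,1^\omega$.

Neither half of our correction is enough alone. Replacing $f$ by $f_M$ without
adding loops changes nothing here, since the parts satisfy $P$ outright. Adding
loops creates the violating execution $0\,1^\omega$, but $f$ discards it.

\subsection{The Protocol T=1}

The events of the refined protocol~\cite[Section~6.2]{CJMB} give the following
successors. A star marks a fair transition.
\[
\begin{array}{l|l@{\qquad\qquad}l|l}
r_0 & r_1^*,\ r_2,\ r_{12} & r_{12} & r_{13}^*,\ r_7,\ r_0\\
r_{10} & r_{11}^*,\ r_2,\ r_{12} & r_5 & r_6^*,\ r_7,\ r_0\\
r_2,\ r_4 & r_3 & r_7,\ r_9 & r_8\\
r_3 & r_5^*,\ r_4 & r_8 & r_{10}^*,\ r_9\\
r_1,\ r_{11} & r_0 & r_6,\ r_{13} & r_0
\end{array}
\]
The fairness constraints are $\{r_3\to r_5\}$, $\{r_8\to r_{10}\}$, and the set
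of the four other starred transitions, which eject the card. The classes are
$E_0=\{r_0,r_2,r_3,r_4,r_{10}\}$, $E_1=\{r_5,r_7,r_8,r_9,r_{12}\}$,
$\{r_6,r_{13}\}$ and $\{r_1,r_{11}\}$. Labels identify states.

The proposition $\mathit{ReaderF}_2=bl$ holds exactly on $R=\{r_2,r_3,r_4\}$.
These states occur only in $M_{E_0}$, because their predecessors lie in $E_0$
and no fair transition enters them. A path that stays forever in $R$ violates
$f$, and the only way out of $R$ is $r_3\to r_5$.

\paragraph{The published method accepts a false property.}
In $M_{E_0}$ we have $Y=\{r_1,r_5,r_{11},r_{12}\}$ and $Z=\{r_6,r_{13}\}$, so
$r_5$ keeps only its transition to $r_6$. Hence all four parts satisfy
$f\Impl P$ for
\[
P=\Box\bigl(\mathit{ReaderF}_2=bl\Impl
\Diamond(\mathit{Cstatus}_2=out\wedge\mathit{SenderF}_2=card)\bigr),
\]
whose goal holds exactly on $r_6$ and $r_{13}$. Yet the computation
$(r_0\,r_2\,r_3\,r_5\,r_0\,r_1)^\omega$ satisfies $f$ and violates $P$.

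\paragraph{The corrected method proves the reported properties.}
The properties $P_2$ and $P_4$ of~\cite[Section~7]{CJMB} say that
$\mathit{ReaderF}_2=bl$ is always eventually followed by
$\mathit{ReaderF}_2=lb$ and by $\mathit{CardF}_2=ackb$, respectively. Both goals
hold on $r_5$. No state of $R$ is open in $M_{E_0}$, so an execution of
$M_{E_0}^\circ$ satisfying $f_{M_{E_0}}$ reaches $r_5$ after each visit to $R$.
Thus the hypothesis of Theorem~\ref{th:main} holds for $P_2$ and $P_4$. The
properties $P_1$ and $P_3$ exchange the card and the reader. They follow in the
same way from $E_1$, $\{r_7,r_8,r_9\}$ and $r_{10}$.

\section{Conclusion and Future Works}
\label{sec:concl}

The main theorem of~\cite{CJMB} fails as stated, because of half-open states.
Once executions may stop at open states and are then exempt from fairness,
verification by parts is sound for the whole class $\Bmod$ and for every
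covering family of parts. The proof uses only Lemma~\ref{lem:cut} and the fact
that $f$ ignores finite prefixes, so it applies to any other assumption with
this feature.

The corrected check is sufficient but not necessary: a true property may fail
on a part. Refinement plays no role in soundness, but it may help to choose
parts on which the check succeeds, as it does for the protocol T=1. How often
this happens on larger systems remains to be measured.

\end{document}
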